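\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ff}{\mathfrak{F}}
\newcommand{\ffh}{\widehat{\ff}}
\newcommand{\hh}{\mathfrak{H}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\disnet}{\mathcal{N}_\mathrm{dis}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ccb}{\overline{\cc}}
\newcommand{\gc}{\mathcal{G}_{\cc}}
\newcommand{\dn}{d_{\net}}
\newcommand{\dis}{\operatorname{dis}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill $\blacksquare$\par\medskip}

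\begin{document}

\title{Characterizing motivic clustering schemes by their stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the stability theorem of M\'emoli and Pinto for motivic clustering schemes to a strictly larger class of methods, and prove its converse without assuming functoriality. Up to distance zero between outputs, the larger class consists of exactly those stable methods which respect affine changes of scale and never consult larger scales. The motivic schemes are its local members. We also give a sharp approximate converse for an arbitrary Lipschitz constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A hierarchical clustering method is of little use on measured data unless small errors in its input cause only small errors in its output. For finite metric spaces, Carlsson and M\'emoli~\cite{CM} proved that single linkage does not increase the Gromov--Hausdorff distance. In~\cite{CMRS} the same inequality was obtained for reciprocal, non-reciprocal and several other methods on \textit{dissimilarity networks}, whose weights need not be symmetric.

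M\'emoli and Pinto~\cite{MP} found a common explanation for these results. They view a \textit{network}, that is, a finite set $X$ with a function $w\colon X\times X\to\R$, as a filtration of directed graphs, and apply an endofunctor $\ff$ of the category of graphs at every scale. They prove that each such $\ff$ is described by a family of pointed motifs. Unless $\ff$ erases all arrows between distinct vertices, their stability theorem says that the resulting \textit{motivic scheme} $\ffh$ satisfies
\begin{equation}\label{eq: MP}
\dn\big(\ffh(\mathbf X),\ffh(\mathbf Y)\big)\le \dn(\mathbf X,\mathbf Y)
\end{equation}
for all networks $\mathbf X$ and $\mathbf Y$, where $\dn$ is the network distance.

We turn this sufficient condition into a characterization. Replacing graph maps by correspondences gives a strictly larger class of methods satisfying~\eqref{eq: MP}. We then start from an arbitrary method, not assumed to be a functor or to act one scale at a time, and prove that nothing else occurs. Identifying methods whose outputs are at distance zero, our main result (Theorem~\ref{theo: main}) reads
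\[
\text{stable, affine and causal}
\;\Leftrightarrow\;
\text{continuous and ordinal}
\;\Leftrightarrow\;
\begin{array}{c}\text{induced by a}\\ \text{correspondence functor.}\end{array}
\]
Here \textit{affine} and \textit{ordinal} mean that the method commutes with affine, respectively all, increasing reparametrizations of the scale. \textit{Causal} means that the output below a given scale depends only on the input below that scale. The motivic schemes are exactly the members of this class which are \textit{local}, that is, which ignore vertices that are not yet present or not yet attached. Thus functoriality, which is the hypothesis in~\cite{MP}, becomes a conclusion.

The constant $1$ in~\eqref{eq: MP} is essential. If it is replaced by $L$, a causal, local and scale preserving method lies between $\ffh$ and $L\ffh$ on non-negative networks, for a unique endofunctor $\ff$, and the factor $L$ cannot be lowered. These results hold both for the networks of~\cite{MP} and for the dissimilarity networks of~\cite{CMRS}.

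The main difficulty is that $\dn$ does not see labels: the correspondence that matches two outputs could be unrelated to the one that matches the inputs. We overcome it with a rigidity theorem which needs neither causality nor scale invariance. The outputs of any Lipschitz method can be corrected, in a unique way and at distance zero, so that the Lipschitz bound holds for every correspondence separately.

The closest earlier classification is that of Carlsson, M\'emoli and Segarra~\cite{CMS}. It relates stability, scale preservation and excisiveness to representability, but it takes functoriality as an axiom. For symmetric dissimilarities on one fixed labeled set, ordinal and causal methods appear in the work of Janowitz~\cite{Jan} as \textit{monotone equivariant} and \textit{semiflat} methods. The principle that a continuous ordinal method acts one scale at a time goes back to that work. Our use of charts is inspired by the local description of the Gromov--Hausdorff space in~\cite{IIT,IT}. The graph correspondences below are the surjective hyper-morphisms that Madelaine and Martin~\cite{MM} use in logic.

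\subsection*{Structure of the paper.}
Section~\ref{sec: background} fixes notation and lists the properties of methods that we consider. In Section~\ref{sec: functors} we introduce correspondence functors, locate the endofunctors among them, and extend~\eqref{eq: MP}. Section~\ref{sec: rigidity} is devoted to the rigidity theorem. In Section~\ref{sec: characterization} we deduce the approximate and the exact converse, and show by examples that their hypotheses are needed.

\section{Background and notation}\label{sec: background}

Vertex sets are finite and non-empty. A \textit{pregraph} is a pair $G=(V,E)$ with $E\subseteq V\times V$. The elements of $E$, loops included, are its \textit{arrows}. As in~\cite{MP}, a \textit{graph} is a pregraph having all loops. We write $G\cap B$ for the pregraph induced on $B\subseteq V$, and $G^\circ$ for the graph induced on the vertices that carry a loop, when there are any. A \textit{graph map} is a map of vertex sets that sends arrows to arrows. The complete graph, the graph with only loops, and the directed cycle on $n$ vertices are $K_n$, $D_n$ and $C_n$.

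An \textit{endofunctor} $\ff$ assigns to each graph $G$ a graph $\ff(G)$ on the same vertices, so that each graph map $G\to G'$ is also a graph map $\ff(G)\to\ff(G')$. We will use three of them. The pair $(v,v')$ is an arrow of $\ff^\mathrm{tc}(G)$ if there is a directed path from $v$ to $v'$. It is an arrow of $\ff^\mathrm{nrec}(G)$ if there are such paths in both directions, and of $\ff^\mathrm{rec}(G)$ if there is a path which is directed in both senses. We extend an endofunctor to pregraphs by giving $\ff(G)$ the vertices of $G$ and the arrows of $\ff(G^\circ)$, and no arrows if $G$ has no loops.

Let $\net$ be the collection of networks $(X,w)$. The numbers $w(x,x)$ are the \textit{self-weights}. Let $\disnet$ consist of the networks with $w\ge0$ and $w(x,x')=0\Leftrightarrow x=x'$. \emph{Throughout, $\cc$ stands for either $\net$ or $\disnet$.} We often denote a network by its weight function. Let $\cc(X)\subseteq\R^{X\times X}$ be the set of networks in $\cc$ with vertex set $X$, and $\ccb(X)$ its closure in the maximum norm $\|\cdot\|$. We write $w\wedge c$ for the pointwise minimum, and $w|_B$ for the restriction of $w$ to $B\times B$.

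A \textit{scale} is a real number, required to be non-negative if $\cc=\disnet$. Let $\gc$ be the collection of pregraphs if $\cc=\net$, and of graphs if $\cc=\disnet$. For $w\in\ccb(X)$ and a scale $\epsilon$, put
\[
[w]_\epsilon\coloneqq\big(X,\{(x,x')\;|\;w(x,x')\le\epsilon\}\big)\in\gc .
\]
For $G=(V,E)\in\gc$, let $\chi_G\in\ccb(V)$ be $0$ on $E$ and $1$ elsewhere.

Given $\pi\colon Z\to X$, let $\pi^*w(z,z')\coloneqq w(\pi(z),\pi(z'))$. Likewise, $\pi^*G$ has an arrow $(z,z')$ when $(\pi(z),\pi(z'))$ is an arrow of $G$. A \textit{network map} $(X,w)\to(Y,w')$ is a map $\phi$ with $\phi^*w'\le w$. Two networks are \textit{isomorphic} if one is the pullback of the other by a bijection.

A \textit{correspondence} is a set $R\subseteq X\times Y$ whose projections $p\colon R\to X$ and $q\colon R\to Y$ are onto. Its \textit{distortion} and the \textit{network distance} are
\[
\dis(R;w,w')\coloneqq\|p^*w-q^*w'\|,\qquad \dn(w,w')\coloneqq\tfrac12\min_R\dis(R;w,w').
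\]
Distortion is subadditive under composition of correspondences, so $\dn$ is a pseudometric; see~\cite{ChM}. Notice that $\dn(\pi^*w,w)=0$ when $\pi$ is onto, and that $2\dn(w,w')\le\|w-w'\|$ when $X=Y$.

\begin{definition}\label{def: method}
A \textit{method} $\hh$ on $\cc$ assigns to every $w\in\cc(X)$, for every $X$, some $w^\hh\in\cc(X)$ with the same self-weights. If $\cc=\disnet$ we also require it to be \textit{label free}: $(\sigma^*w)^\hh=\sigma^*(w^\hh)$ for all bijections $\sigma$. It is a \textit{clustering method} if every $u=w^\hh$ is symmetric and satisfies $u(x,x'')\le\max\{u(x,x'),u(x',x'')\}$.

Two methods $\hh_1$ and $\hh_2$ are \textit{equivalent} if $\dn(w^{\hh_1},w^{\hh_2})=0$ for all $w\in\cc$.
\end{definition}

A vertex $x$ enters the filtration $[w]_\epsilon^\circ$ at scale $w(x,x)$, so the condition on self-weights says that $\hh$ preserves the vertices at every scale. On $\disnet$, a correspondence of distortion zero is a bijection. There, equivalent methods differ only by a relabeling of each output.

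\begin{definition}
Let $L>0$. A method $\hh$ is
\begin{itemize}
\item \textit{continuous} if it is continuous with respect to $\dn$;
\item \textit{$L$-stable} if $\dn(w^\hh,u^\hh)\le L\,\dn(w,u)$ for all $w,u\in\cc$, and \textit{stable} if this holds with $L=1$;
\item \textit{strongly $L$-stable} if $\dis(R;w^\hh,u^\hh)\le L\dis(R;w,u)$ for all $w,u\in\cc$ and every correspondence $R$ between their vertex sets.
\end{itemize}
\end{definition}

\begin{definition}
A \textit{reparametrization} is an increasing homeomorphism $\theta$ of $\R$, required to fix $0$ if $\cc=\disnet$. A method \textit{commutes} with $\theta$ if $(\theta\circ w)^\hh=\theta\circ w^\hh$ for all $w$. It is \textit{ordinal} if it commutes with all reparametrizations, \textit{affine} if it commutes with the affine ones, and \textit{scale preserving} if it commutes with the linear ones.

A method is \textit{causal} if, for all $w,u\in\cc(X)$ and $c\in\R$,
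\[
w\wedge c=u\wedge c\quad\Rightarrow\quad w^\hh\wedge c=u^\hh\wedge c .
\]
\end{definition}

\begin{definition}
Let $X=A\sqcup B$ with $A$ and $B$ non-empty. We say that $A$ is \textit{remote below $c$} for $w$ if
\begin{itemize}
\item $w(a,a)\ge c$ for all $a\in A$, when $\cc=\net$;
\item $w\ge c$ on $(A\times B)\cup(B\times A)$, when $\cc=\disnet$.
\end{itemize}
A method is \textit{local} if, whenever this happens,
\[
(w^\hh|_B)\wedge c=(w|_B)^\hh\wedge c\qquad\text{and}\qquad w^\hh\ge c\ \text{ on }(A\times B)\cup(B\times A).
\]
\end{definition}

\section{Correspondence functors}\label{sec: functors}

\begin{definition}
A \textit{graph correspondence} from $G=(V,E)$ to $G'=(V',E')$ is a correspondence $R\subseteq V\times V'$ such that
\[
(a,a'),(b,b')\in R\ \text{ and }\ (a,b)\in E\quad\Rightarrow\quad(a',b')\in E'.
\]
Equivalently, every arrow of $p^*G$ is an arrow of $q^*G'$.

A \textit{correspondence functor} $\ff$ assigns to each $G\in\gc$ some $\ff(G)\in\gc$ with the same vertices and the same loops, so that each graph correspondence from $G$ to $G'$ is also one from $\ff(G)$ to $\ff(G')$. If $\cc=\disnet$ we further require $\ff(D_2)=D_2$.
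\end{definition}

The diagonal correspondence shows that adding arrows to $G$ can only add arrows to $\ff(G)$. Correspondences with one-vertex pregraphs show that $\ff(K_n)=K_n$ and, for $\cc=\net$, that $\ff$ fixes the pregraphs with no arrows. For $\cc=\disnet$, the surjections $D_n\to D_2$ show that $\ff(D_n)=D_n$. Hence, for $w\in\ccb(X)$, the number
\begin{equation}\label{eq: induced}
w^\ff(x,x')\coloneqq\min\{\epsilon\;|\;(x,x')\text{ is an arrow of }\ff([w]_\epsilon)\}
\end{equation}
is well defined and is one of the values of $w$. We have $[w^\ff]_\epsilon=\ff([w]_\epsilon)$ at all scales, and $w\mapsto w^\ff$ restricts to a method $\ffh$ on $\cc$.

\begin{definition}
An endofunctor is \textit{proper} if $\ff(K_2)=K_2$ and, when $\cc=\disnet$, also $\ff(D_2)=D_2$.

A correspondence functor is \textit{local} if the following holds whenever $V=A\sqcup B$ and $A$ is remote below $1$ for $\chi_G$: we have $\ff(G)\cap B=\ff(G\cap B)$, and $\ff(G)$ has no arrow between $A$ and $B$.
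\end{definition}

By~\cite[Section 3]{MP}, the only endofunctor with $\ff(K_2)\ne K_2$ is the one that keeps nothing but the loops. So on $\net$ the proper endofunctors are exactly those covered by~\eqref{eq: MP}, and for them~\eqref{eq: induced} is the definition of $\ffh$ given in~\cite{MP}.

\begin{proposition}\label{prop: local}
The local correspondence functors are exactly the proper endofunctors.
\end{proposition}
\begin{proof}
Let $\ff$ be a proper endofunctor and $R$ a graph correspondence from $G$ to $G'$. Let $(a,a'),(b,b')\in R$, where $(a,b)$ is an arrow of $\ff(G)$. Then $a$ and $b$ carry loops. If $a\neq b$, choose as in~\cite{MP} a map $\phi$ with graph contained in $R$, $\phi(a)=a'$ and $\phi(b)=b'$. It restricts to a graph map $G^\circ\to (G')^\circ$, so $(a',b')$ is an arrow of $\ff(G')$. If $a=b$, all pairs in $\{a',b'\}^2$ are arrows of $G'$, and the same conclusion follows from $\ff(K_2)=K_2$.

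For $\cc=\net$, locality is immediate because $\ff$ only looks at $G^\circ$. For $\cc=\disnet$, apply $\ff$ to three graph maps: the map $G\to D_2$ with fibers $A$ and $B$, the inclusion $G\cap B\to G$, and a retraction $G\to G\cap B$ which is constant on $A$.

Conversely, let $\ff$ be a local correspondence functor and let $\phi\colon G\to G'$ be a graph map between graphs. Add to $G$ a disjoint copy of the vertex set of $G'$, with no arrows if $\cc=\net$ and with only loops if $\cc=\disnet$. Call the result $\tilde G$. The graph of $\phi\sqcup\mathrm{id}$ is a graph correspondence from $\tilde G$ to $G'$, and by locality $\ff(\tilde G)$ induces $\ff(G)$ on the vertices of $G$. So $\phi\colon\ff(G)\to\ff(G')$ is a graph map, and $\ff$ restricts to a proper endofunctor.

For $\cc=\net$ we must also see that $\ff$ is the extension of this restriction to pregraphs. Locality with $A=\{a\}$ shows that no arrow of $\ff(G)$ meets a loopless vertex $a$. Locality with $A$ the set of all loopless vertices shows that the remaining arrows are those of $\ff(G^\circ)$.
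\end{proof}

The interleaving argument of~\cite{MP} now applies to all correspondence functors.

\begin{theorem}[Stability]\label{theo: stability}
For every correspondence functor $\ff$, the method $\ffh$ is strongly $1$-stable, ordinal and causal. If $\ff$ is local, so is $\ffh$.
\end{theorem}
\begin{proof}
Let $w\in\ccb(X)$, $u\in\ccb(Y)$ and $\eta=\dis(R;w,u)$. For every scale $\epsilon$, $R$ is a graph correspondence from $[w]_\epsilon$ to $[u]_{\epsilon+\eta}$, hence from $[w^\ff]_\epsilon$ to $[u^\ff]_{\epsilon+\eta}$. Thus $q^*u^\ff\le p^*w^\ff+\eta$. By symmetry, $\dis(R;w^\ff,u^\ff)\le\eta$.

The method is ordinal because $[\theta\circ w]_{\theta(\epsilon)}=[w]_\epsilon$. The function $w\wedge c$ determines, and is determined by, the pregraphs $[w]_\epsilon$ with $\epsilon<c$. This gives causality. It also gives the last assertion, by applying the locality of $\ff$ to each of these pregraphs.
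\end{proof}

\begin{example}\label{ex: kings}
Call a vertex $v$ with a loop a \textit{king} of $G$ if for every vertex $x$ there is $y$ such that $(v,y)$ and $(y,x)$ are arrows. Since correspondences are onto, a graph correspondence relates a king only to kings. Let $\ff^\mathrm{king}(G)$ be obtained from $\ff^\mathrm{rec}(G)$ by merging all clusters that contain a king. This is a correspondence functor, so it induces a stable clustering method.

That method is not equivalent to any functor for network maps. Indeed, let $\gamma_s$ be the dissimilarity network on three points with weight $1$ along a directed cycle and weight $s\ge1$ against it. Let $u$ be $\gamma_2$ together with a fourth point, at weight $2$ to and from the others. All off-diagonal output weights are $1$ for $\gamma_2$ and $2$ for $u$, and the same holds for any equivalent method. So the inclusion is a network map between the inputs but not between the outputs. In particular, Theorem~\ref{theo: stability} strictly extends~\eqref{eq: MP}.
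\end{example}

\begin{remark}
Correspondence functors are again described by motifs, which now have to span the graph. Let $\Omega^*$ consist of the triples $(\omega,z,\widehat z)$ such that $(z,\widehat z)$ is an arrow of $\ff(\omega)$. Then $(v,v')$ is an arrow of $\ff(G)$ if and only if, for some triple in $\Omega^*$, some graph correspondence from $\omega$ to $G$ contains $(z,v)$ and $(\widehat z,v')$. One implication is the definition, and for the other we take $\omega=G$, as in~\cite[Section 5]{MP}.
\end{remark}

\section{Rigidity of stable methods}\label{sec: rigidity}

We now start from an arbitrary method.

\begin{theorem}[Rigidity]\label{theo: rigidity}
Let $\hh$ be a method on $\cc$. Suppose that either
\begin{enumerate}
\item[(a)] $\hh$ is $L$-stable, or
\item[(b)] $\hh$ is continuous and ordinal, in which case we put $L=1$.
\end{enumerate}
Then $\hh$ is equivalent to a unique strongly $L$-stable method $\hh^\sharp$. Moreover:
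\begin{enumerate}
\item $\hh^\sharp$ extends to $L$-Lipschitz maps $h\colon\ccb(X)\to\ccb(X)$ such that $h(\pi^*w)=\pi^*h(w)$ for all surjections $\pi$.
\item If $\hh$ commutes with a given reparametrization, is causal, is local, or is a clustering method, then $h$ has the same property on the sets $\ccb(X)$.
\item If $\cc=\net$, then $h(w)=w^\hh$ whenever $w$ has pairwise distinct self-weights.
\end{enumerate}
\end{theorem}

Any family of maps as in (1) is strongly $L$-stable, because
\begin{equation}\label{eq: strong}
\|p^*h(w)-q^*h(u)\|=\|h(p^*w)-h(q^*u)\|\le L\|p^*w-q^*u\|.
\end{equation}
To construct $h$ we first work on sets of networks where $\dn$ does detect labels. For the rest of the proof, $\hh$ satisfies (a) or (b).

\subsection{Charts}

\begin{definition}
A partition $Q$ of a set $Z$ is \textit{dissociated} if different unions of blocks have different cardinalities. A weight function $u$ on $Z$ is \textit{$Q$-invariant} if $\sigma^*u=u$ for each permutation $\sigma$ that preserves every block.
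\end{definition}

\begin{lemma}\label{lemma: dissociated}
If $Q$ is dissociated, two isomorphic $Q$-invariant weight functions are equal.
\end{lemma}
\begin{proof}
Let $u$ and $u'=\sigma^*u$ be $Q$-invariant. Write $z\sim_u z'$ if $z=z'$ or the transposition $(z\,z')$ preserves $u$. This is an equivalence relation, since $(z\,z'')=(z\,z')(z'\,z'')(z\,z')$ for distinct $z,z',z''$. The classes of $\sim_u$ and of $\sim_{u'}$ are unions of blocks. The permutation $\sigma$ sends each class of $\sim_{u'}$ onto a class of $\sim_u$ of the same cardinality, which must be the same set. So $\sigma$ preserves each class of $\sim_u$. It is then a product of transpositions that preserve $u$, and $u'=u$.
\end{proof}

\begin{definition}
A \textit{chart} is a set of the following form.
\begin{itemize}
\item For $\cc=\net$: given a linear order $<$ on $X$, the set $P_<$ of all $w\in\cc(X)$ such that $x\mapsto w(x,x)$ is strictly increasing.
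\item For $\cc=\disnet$: given a dissociated partition $Q$ of $X$, the set $P_Q$ of all $Q$-invariant $w\in\cc(X)$.
\end{itemize}
\end{definition}

Charts are convex. By Definition~\ref{def: method}, every method maps each chart into itself.

\begin{lemma}\label{lemma: chart}
Let $P$ be a chart and $u\in P$. If $u'\in P$ and $\dn(u,u')$ is small enough, then $\|u-u'\|=2\dn(u,u')$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ so that distinct values of $u$ differ by at least $2\eta$. Suppose $2\dn(u,u')<\eta$ and take an optimal correspondence. If it relates one vertex of $u'$ to the vertices $a$ and $b$ of $u$, then $u(a,a)=u(a,b)=u(b,b)$. In both kinds of chart this forces $a=b$. So the correspondence is the graph of a surjection $\sigma\colon X\to X$, that is, of a permutation, and $\|u'-\sigma^*u\|=2\dn(u,u')<\eta$.

It follows that $\sigma^*u$ is obtained by rounding each value of $u'$ to the nearest value of $u$. If $P=P_<$, the self-weights of $\sigma^*u$ are therefore non-decreasing, so $\sigma$ is the identity. If $P=P_Q$, then $\sigma^*u$ is $Q$-invariant, so $\sigma^*u=u$ by Lemma~\ref{lemma: dissociated}.
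\end{proof}

\begin{lemma}\label{lemma: extension}
On each chart $P$, the map $u\mapsto u^\hh$ is $L$-Lipschitz in the maximum norm. Its continuous extension $h_P\colon\overline P\to\overline P$ preserves self-weights and satisfies
\begin{equation}\label{eq: zero}
u\in\overline P,\quad w\in\cc,\quad \dn(u,w)=0\quad\Rightarrow\quad\dn\big(h_P(u),w^\hh\big)=0.
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\in P$ and let $v\in P$ tend to $u$. By the continuity of $\hh$ and Lemma~\ref{lemma: chart}, applied at $u^\hh$, we eventually have $\|v^\hh-u^\hh\|=2\dn(v^\hh,u^\hh)$, and this tends to $0$. We claim that
\begin{equation}\label{eq: pointwise}
\|v^\hh-u^\hh\|\le L\|v-u\|\quad\text{for all $v\in P$ close enough to $u$.}
\end{equation}
In case (a) this follows from $2\dn(v,u)\le\|v-u\|$.

In case (b), every value of an output is a value of the input. Otherwise some reparametrization would fix the input and move the output. Given $x,x'$, we can thus write $v^\hh(x,x')=v(a,b)$ for some $a,b$. When $v$ is close to $u$, the numbers $u^\hh(x,x')$ and $u(a,b)$ are values of $u$ which differ by less than the least gap between such values. So they are equal, and~\eqref{eq: pointwise} holds.

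Now let $u_t$, $0\le t\le1$, be a segment in $P$. The set of $t$ with $\|u_t^\hh-u_0^\hh\|\le Lt\|u_1-u_0\|$ is closed and contains $0$. By~\eqref{eq: pointwise}, its maximum is $1$. This proves the Lipschitz bound.

Finally, let $u$ and $w$ be as in~\eqref{eq: zero}, and let $u_j\in P$ converge to $u$. Then $\dn(u_j,w)\to0$, so $\dn(u_j^\hh,w^\hh)\to0$, while $u_j^\hh\to h_P(u)$.
\end{proof}

We abbreviate $h_{P_<}$ and $h_{P_Q}$ to $h_<$ and $h_Q$.

\subsection{Networks}
The closed charts cover $\R^{X\times X}$, but on their common boundaries the maps $h_<$ could a priori disagree. We rule this out by duplicating vertices.

\begin{proposition}\label{prop: networks}
Theorem~\ref{theo: rigidity} holds for $\cc=\net$.
\end{proposition}
\begin{proof}
We need two facts about the maps $h_<$.

\begin{claim}\label{claim: pullback}
If $\pi\colon(Z,\prec)\to(X,<)$ is a non-decreasing surjection and $w\in\overline{P_<}$, then $h_\prec(\pi^*w)=\pi^*h_<(w)$.
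\end{claim}
\begin{claimproof}
We have $\pi^*w\in\overline{P_\prec}$, and by continuity we may assume $w\in P_<$. By~\eqref{eq: zero} there is a correspondence of distortion zero between $h_\prec(\pi^*w)$ and $w^\hh$. It only relates vertices of equal self-weight. Since the self-weights of $w$ are distinct, it is the graph of $\pi$.
\end{claimproof}

\begin{claim}\label{claim: wall}
If $w\in\overline{P_<}\cap\overline{P_{<'}}$, then $h_<(w)$ and $h_{<'}(w)$ are isomorphic.
\end{claim}
\begin{claimproof}
One can pass from $<$ to $<'$ by repeatedly exchanging two consecutive vertices of equal self-weight. So we may assume that the orders differ by one such transposition $\tau=(x\,y)$.

Suppose first that $x$ and $y$ are the only two vertices with equal self-weights. By~\eqref{eq: zero} there is a correspondence of distortion zero between $h_<(w)$ and $h_{<'}(w)$. It consists of the diagonal outside $\{x,y\}$ and a correspondence of $\{x,y\}$ with itself. Every correspondence between two-point sets contains the graph of a bijection. Hence $h_{<'}(w)\in\{h_<(w),\tau^*h_<(w)\}$. This condition on $w$ is closed, and we have proved it on a dense subset of $\overline{P_<}\cap\overline{P_{<'}}$.
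\end{claimproof}

Let $w\in\overline{P_<}\cap\overline{P_{<'}}$. Take a surjection $\pi\colon Z\to X$ with fibers of sizes $1,2,4,\ldots$, so that they form a dissociated partition $Q$. Choose orders $\prec$ and $\prec'$ on $Z$ that make $\pi$ non-decreasing for $<$ and $<'$, respectively. By the two claims,
\[
\pi^*h_<(w)=h_\prec(\pi^*w)\cong h_{\prec'}(\pi^*w)=\pi^*h_{<'}(w).
\]
Both ends are $Q$-invariant, so they are equal by Lemma~\ref{lemma: dissociated}. Thus $h_<(w)=h_{<'}(w)$.

The maps $h_<$ therefore glue to a map $h$ on $\R^{X\times X}$. It is $L$-Lipschitz, since any segment splits into finitely many segments lying in closed charts. Claim~\ref{claim: pullback} gives (1), and (3) holds by construction. By~\eqref{eq: strong} and~\eqref{eq: zero}, $h$ is a strongly $L$-stable method equivalent to $\hh$. Any other such method agrees with $h$ when the self-weights are distinct, since a correspondence of distortion zero is then the diagonal. It agrees with $h$ everywhere by continuity.

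For (2), commutation with $\theta$ and the clustering property pass to $h$ by density. The conditions ``$w\wedge c=u\wedge c$'' and ``$A$ is remote below $c$'' survive if we add to the networks involved the same non-negative function supported on the diagonal. There are arbitrarily small such functions which make the self-weights of each network distinct. So causality and locality pass to $h$ by (3) and continuity.
\end{proof}

\subsection{Dissimilarity networks}
Here there are no self-weights to tell vertices apart. Instead, we replace each vertex by a tight cluster of recognizable size, and show that the sizes do not affect the result.

\begin{proposition}\label{prop: dissimilarity}
Theorem~\ref{theo: rigidity} holds for $\cc=\disnet$.
\end{proposition}
\begin{proof}
The closure of $P_Q$ consists of all $Q$-invariant non-negative weight functions with zero diagonal. If $Q'$ is a dissociated refinement of $Q$, then $P_Q\subseteq P_{Q'}$, so $h_{Q'}$ extends $h_Q$.

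\begin{claim}\label{claim: collapse}
Let $r\colon Z'\to Z$ be onto and let $Q'$ be a dissociated partition of $Z'$. Suppose that each fiber of $r$ is either a single point or a block of $Q'$ with more than $|Z|$ points. If $u\in\cc(Z)$ and $r^*u$ is $Q'$-invariant, then $h_{Q'}(r^*u)=r^*\sigma^*u^\hh$ for some permutation $\sigma$ of $Z$.
\end{claim}
\begin{claimproof}
Let $v=h_{Q'}(r^*u)$. By~\eqref{eq: zero} there is a correspondence of distortion zero between $v$ and $u^\hh$. Since $v$ has zero diagonal and $u^\hh$ is positive off the diagonal, it is the graph of a surjection $f\colon Z'\to Z$, and $v=f^*u^\hh$. A fiber of $r$ with more than $|Z|$ points contains two distinct points with the same image under $f$. So $v$ vanishes on that pair and, by $Q'$-invariance, on every pair in the fiber. Hence $f$ is constant on the fiber. Thus $f=\sigma\circ r$, where $\sigma\colon Z\to Z$ is onto.
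\end{claimproof}

Call $k\colon X\to\N$ \textit{separating} if its values are multiples of $3$ greater than $|X|$, and its sums over different subsets of $X$ are different. An example is $k(x_i)=3|X|2^i$. Let $\pi\colon Z\to X$ have fibers of sizes $k(x)$, and write $h_\pi$ for the map attached to the partition into fibers. By Claim~\ref{claim: collapse}, for $w\in\cc(X)$ we have
\begin{equation}\label{eq: gk}
h_\pi(\pi^*w)=\pi^*g_k(w)
\end{equation}
for a unique $g_k(w)$, which is isomorphic to $w^\hh$. By continuity,~\eqref{eq: gk} defines an $L$-Lipschitz map $g_k$ on all of $\ccb(X)$. It depends only on $k$, because $\hh$ is label free.

For $w\in\cc(X)$ and $\delta>0$, let $w_\delta\in\cc(Z)$ equal $\delta$ on pairs of distinct points in the same fiber, and $\pi^*w$ on all other pairs. Then
\begin{equation}\label{eq: limit}
\pi^*g_k(w)=\lim_{\delta\to0}\,(w_\delta)^\hh .
\end{equation}

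\begin{claim}\label{claim: independence}
Let $k'$ agree with $k$ except at one vertex $x$, where $k'(x)\ge2|Z|$ is a multiple of $3$. Then $k'$ is separating and $g_{k'}=g_k$.
\end{claim}
\begin{claimproof}
Pick $z\in\pi^{-1}(x)$. Let $Q$ be obtained from the partition into fibers by splitting $\pi^{-1}(x)$ into $\{z\}$ and $S=\pi^{-1}(x)\setminus\{z\}$. Modulo $3$, a union of blocks of $Q$ has size $1$ if it contains $\{z\}$ but not $S$, size $2$ if it contains $S$ but not $\{z\}$, and size $0$ otherwise. Within each of these three types the size determines the union, because $k$ is separating. So $Q$ is dissociated.

Enlarge $\{z\}$ to a set $M$ of $k'(x)-k(x)+1>|Z|$ points, obtaining $Z'\supseteq Z$. Let $r\colon Z'\to Z$ collapse $M$ to $z$, and let $Q'$ be $Q$ with $\{z\}$ replaced by $M$. Since $M$ is larger than all other blocks together, $Q'$ is dissociated. It refines the partition into fibers of $\pi\circ r$, whose sizes are given by $k'$. So $k'$ is separating.

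Let $w\in\cc(X)$. By Claim~\ref{claim: collapse}, $h_{Q'}(r^*w_\delta)=r^*\sigma^*(w_\delta)^\hh$ for a permutation $\sigma$. The left side is $Q'$-invariant, so its restriction $\sigma^*(w_\delta)^\hh$ to $Z$ is $Q$-invariant. The function $(w_\delta)^\hh$ is $Q$-invariant too, and Lemma~\ref{lemma: dissociated} gives
\[
h_{Q'}(r^*w_\delta)=r^*(w_\delta)^\hh .
\]
As $\delta\to0$, the right side tends to $r^*\pi^*g_k(w)$. The left side tends to $h_{\pi\circ r}(r^*\pi^*w)=r^*\pi^*g_{k'}(w)$. Hence $g_k=g_{k'}$ on $\cc(X)$, and so on its closure.
\end{claimproof}

Given two separating functions on $X$, we can replace their values at the first vertex by a common large value, then do the same at the second vertex, and so on. By Claim~\ref{claim: independence}, the map $h\coloneqq g_k$ is therefore independent of $k$.

Let $\rho\colon Y\to X$ be onto, and let $\pi\colon Z\to Y$ have separating fiber sizes. Then $\rho\circ\pi$ also has separating fiber sizes, and $h_\pi$ extends $h_{\rho\circ\pi}$. For $w\in\ccb(X)$ we get
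\[
\pi^*h(\rho^*w)=h_\pi(\pi^*\rho^*w)=h_{\rho\circ\pi}(\pi^*\rho^*w)=\pi^*\rho^*h(w).
\]
This proves (1). By~\eqref{eq: strong}, $h$ restricts to a strongly $L$-stable method equivalent to $\hh$.

Let $\hh'$ be another such method. By Lemma~\ref{lemma: dissociated}, $(w_\delta)^{\hh'}=(w_\delta)^\hh$. Strong stability, applied to the graph of $\pi$, gives $\|(w_\delta)^{\hh'}-\pi^*w^{\hh'}\|\le L\delta$. So $w^{\hh'}=h(w)$ by~\eqref{eq: limit}.

On $\cc$, statement (2) follows from~\eqref{eq: limit} and these observations:
\begin{itemize}
\item $\theta\circ w_\delta=(\theta\circ w)_{\theta(\delta)}$;
\item $w\wedge c=u\wedge c$ implies $w_\delta\wedge c=u_\delta\wedge c$;
\item if $A$ is remote below $c$ for $w$, so is $\pi^{-1}(A)$ for $w_\delta$, and the restriction of $k$ to $X\setminus A$ is separating;
\item the clustering property is closed under limits.
\end{itemize}
To pass to $\ccb(X)$, add $t>0$ to all off-diagonal weights and let $t\to0$.
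\end{proof}

This completes the proof of Theorem~\ref{theo: rigidity}. As a first consequence, McShane's formula for Lipschitz functions~\cite{McS} describes all stable methods, with no further hypothesis. A \textit{weighted motif} is a tuple $(\omega,z,\widehat z,c)$, where $z,\widehat z$ are vertices of a network $\omega\in\cc$ and $c\in\R$.

\begin{corollary}\label{coro: weighted}
A method is $L$-stable if and only if it is equivalent to a method of the form
\[
w^\hh(x,x')=\inf\big\{c+L\dis(S;\omega,w)\;\big|\;(\omega,z,\widehat z,c)\in\Omega,\ (z,x),(\widehat z,x')\in S\big\},
\]
where $\Omega$ is a family of weighted motifs and $S$ runs over correspondences.
\end{corollary}
\begin{proof}
A method of this form is strongly $L$-stable, as one sees by composing $S$ with a given correspondence. Conversely, let $h$ be as in Theorem~\ref{theo: rigidity}, and let $\Omega$ consist of all tuples with $c=h(\omega)(z,\widehat z)$. By~\eqref{eq: strong}, each term in the infimum is at least $h(w)(x,x')$. Equality holds for $\omega=w$ and the diagonal correspondence.
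\end{proof}

\section{Characterization of motivic schemes}\label{sec: characterization}

\subsection{Recovering the functor}
We will read off a correspondence functor from the values of $\hh^\sharp$ on networks with weights $0$ and $1$.

\begin{theorem}\label{theo: approximation}
Let $\hh$ be an $L$-stable, causal and scale preserving method on $\cc$. There is a unique correspondence functor $\ff$ such that
\begin{equation}\label{eq: sandwich}
w^\ff\le w^{\hh^\sharp}\le L\,w^\ff\qquad\text{for all $w\in\cc$ with $w\ge0$.}
\end{equation}
If $\hh$ is local, $\ff$ is a proper endofunctor. If $\hh$ is a clustering method, every $\ff(G)$ is symmetric and transitive.
\end{theorem}
\begin{proof}
Let $h$ be as in Theorem~\ref{theo: rigidity}. It is causal and scale preserving. In particular $h(0)=0$, and causality with $c=0$ shows that $h(w)\ge0$ whenever $w\ge0$. For $G\in\gc$ define
\[
\ff(G)\coloneqq[h(\chi_G)]_0 .
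\]
If $w\ge0$ and $G=[w]_0$, then $w\wedge c=\chi_G\wedge c$ for small $c>0$. So causality gives
\begin{equation}\label{eq: zero set}
[h(w)]_0=\ff([w]_0)\qquad\text{for all $w\in\ccb(X)$ with $w\ge0$.}
\end{equation}

\begin{claim}
$\ff$ is a correspondence functor.
\end{claim}
\begin{claimproof}
It preserves loops because $h$ preserves self-weights. If $\cc=\disnet$, then $\chi_{D_2}\in\cc$, so $\ff(D_2)=D_2$.

Let $G'$ be obtained from $G$ by adding arrows. For $t>0$ we have $[\chi_{G'}+t\chi_G]_0=G$, so $h(\chi_{G'}+t\chi_G)$ vanishes on the arrows of $\ff(G)$, by~\eqref{eq: zero set}. Letting $t\to0$, we see that these are arrows of $\ff(G')$. Also, $\ff(\pi^*G)=\pi^*\ff(G)$ for surjections $\pi$, by Theorem~\ref{theo: rigidity}(1).

Now let $R$ be a graph correspondence from $G_1$ to $G_2$. Then $q^*G_2$ is obtained from $p^*G_1$ by adding arrows. So every arrow of $p^*\ff(G_1)=\ff(p^*G_1)$ is an arrow of $\ff(q^*G_2)=q^*\ff(G_2)$.
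\end{claimproof}

Fix $w\ge0$ and vertices $x,x'$. For the upper bound, let $\epsilon=w^\ff(x,x')$, and obtain $u$ from $w$ by replacing all values $\le\epsilon$ by $0$. Then $[u]_0=[w]_\epsilon$, so $h(u)(x,x')=0$ by~\eqref{eq: zero set}. Since $\|w-u\|\le\epsilon$, we get $h(w)(x,x')\le L\epsilon$.

For the lower bound, let $\epsilon=h(w)(x,x')$ and $G=[w]_\epsilon$. Choose $c>\epsilon$ so that $w$ has no value in $(\epsilon,c)$. For $m\ge c$, obtain $u_m$ from $w$ by replacing all values $>\epsilon$ by $m$. Then $u_m\wedge c=w\wedge c$, so $h(u_m)(x,x')=\epsilon$ by causality. Since $u_m/m\to\chi_G$,
\[
h(\chi_G)(x,x')=\lim_{m\to\infty}h(u_m/m)(x,x')=\lim_{m\to\infty}\epsilon/m=0 .
\]
Thus $(x,x')$ is an arrow of $\ff([w]_\epsilon)$, that is, $w^\ff(x,x')\le\epsilon$.

If any correspondence functor satisfies~\eqref{eq: sandwich}, with any constant in place of $L$, the inequalities extend by continuity to $w=\chi_G$. Comparing zero sets shows that it equals $\ff$. If $\hh$ is local, the locality of $h$ at $\chi_G$ with $c=1$ shows that $\ff$ is local, and Proposition~\ref{prop: local} applies. If $\hh$ is a clustering method, the zero set of $h(\chi_G)$ is symmetric and transitive.
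\end{proof}

We can now prove the main result. The stability theorem of~\cite{MP} is contained in the implication $(1)\Rightarrow(2)$ for endofunctors.

\begin{theorem}[Characterization]\label{theo: main}
For a method $\hh$ on $\net$ or on $\disnet$, the following are equivalent:
\begin{enumerate}
\item $\hh$ is equivalent to $\ffh$ for some correspondence functor $\ff$;
\item $\hh$ is equivalent to a stable, affine and causal method;
\item $\hh$ is equivalent to a continuous and ordinal method.
\end{enumerate}
In this case $\ff$ is unique and $\ffh=\hh^\sharp$. The three statements remain equivalent if $\ff$ is required to be a proper endofunctor in (1), and the methods in (2) and (3) are required to be local.
\end{theorem}
\begin{proof}
By Theorem~\ref{theo: stability}, (1) implies (2) and (3).

To prove $(3)\Rightarrow(2)$, we may assume that $\hh$ is continuous and ordinal. By Theorem~\ref{theo: rigidity}, $\hh^\sharp$ is stable and $h$ is ordinal. For each scale $c$, the function $t\mapsto t\wedge c$ is the pointwise limit of the reparametrizations $t\mapsto (t\wedge c)+\max\{t-c,0\}/j$. Hence $h(w\wedge c)=h(w)\wedge c$, which gives causality. (On $\disnet$, causality says nothing for $c<0$.)

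To prove $(2)\Rightarrow(1)$, we may assume that $\hh$ is stable, affine and causal. Theorem~\ref{theo: approximation} with $L=1$ gives $\hh^\sharp=\ffh$ on non-negative networks. This settles the case $\cc=\disnet$. On $\net$ both methods commute with translations, so they agree everywhere.

Since $\ffh$ is strongly $1$-stable, (1) forces $\ffh=\hh^\sharp$, and then $\ff$ is unique by Theorem~\ref{theo: approximation}. The last assertion follows from the same arguments, using Proposition~\ref{prop: local} and the statements on locality in Theorems~\ref{theo: stability}, \ref{theo: rigidity} and~\ref{theo: approximation}.
\end{proof}

For the construction of~\cite{MP} itself, the converse holds without passing to an equivalent method.

\begin{corollary}\label{coro: dichotomy}
Let $\ff$ assign to each graph a graph on the same vertices. Suppose that it fixes complete graphs, and that $\ff(G)$ is a subgraph of $\ff(G')$ whenever $G$ is a subgraph of $G'$. Extend $\ff$ to pregraphs through $G^\circ$ and define $\ffh$ on $\net$ by~\eqref{eq: induced}. Then
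\[
\ffh\text{ is continuous}\;\Leftrightarrow\;\ffh\text{ is stable}\;\Leftrightarrow\;\ff\text{ is an endofunctor.}
\]
\end{corollary}
\begin{proof}
The implications from right to left are known. By its definition, $\ffh$ is an ordinal and local method. It is $1$-Lipschitz in the maximum norm on each $\R^{X\times X}$, because $\ff$ preserves inclusions. Suppose that it is continuous for $\dn$. By Theorem~\ref{theo: main} and Theorem~\ref{theo: rigidity}(3), there is a proper endofunctor $\ff'$ with $w^\ff=w^{\ff'}$ whenever $w$ has distinct self-weights. By density this holds for all $w$. Taking $w=\chi_G$ gives $\ff(G)=\ff'(G)$.
\end{proof}

\subsection{Sharpness}
The examples below are clustering methods on $\disnet$, where affine and scale preserving mean the same. We use the networks $\gamma_s$ of Example~\ref{ex: kings}, and write $w^\mathrm{tc}$, $w^\mathrm{rec}$ and $w^\mathrm{nrec}$ for the outputs of the three motivic schemes of Section~\ref{sec: background}.

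\begin{example}\label{ex: delay}
Let $L\ge1$, and let $\theta$ be an increasing $L$-Lipschitz function on $[0,\infty)$ with $\theta(t)\ge t$. Define
\[
w^{\hh_\theta}\coloneqq\big(\min\{w^\mathrm{rec},\,\theta\circ w^\mathrm{nrec}\}\big)^\mathrm{tc}.
\]
This method merges reciprocal clusters at once and non-reciprocal clusters after a delay. By Theorem~\ref{theo: stability} it is strongly $L$-stable. It is causal and local, because the three motivic schemes are, and because $t\wedge c$ determines $\theta(t)\wedge c$.

For $\theta(t)=Lt$ the method is scale preserving, and $w^\mathrm{nrec}\le w^{\hh_\theta}\le L\,w^\mathrm{nrec}$. So its functor is $\ff^\mathrm{nrec}$. The lower bound is attained on symmetric networks and the upper bound on $\gamma_L$. Thus both inequalities in~\eqref{eq: sandwich} are sharp for every $L\ge1$.
\end{example}

\begin{remark}
Theorem~\ref{theo: main} characterizes motivic schemes by four properties, and none can be omitted. Recall that if $\hh$ is equivalent to some $\ffh$, every value of $w^\hh$ is a value of $w$.
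\begin{itemize}
\item \textit{The constant $1$.} For $\theta(t)=Lt$ with any $L>1$, the output of $\hh_\theta$ on $\gamma_{2L}$ has the value $L$.
\item \textit{Scale preservation.} For $\theta(t)=t+1$, the method $\hh_\theta$ is stable, causal and local. Its output on $\gamma_3$ has the value $2$.
\item \textit{Causality.} Apply $\ffh^\mathrm{tc}$ to the weights $\frac12(w(x,x')+w(x',x))$. This method is stable, scale preserving and local. Its output on $\gamma_3$ has the value $2$.
\item \textit{Locality.} See Example~\ref{ex: kings}.
\end{itemize}
\end{remark}

\begin{remark}
Equivalence cannot be replaced by equality in Theorems~\ref{theo: rigidity} and~\ref{theo: main}. Consider the method on $\disnet$ that transposes two-point networks and fixes all others. It is stable, ordinal and causal, but it differs from $\hh^\sharp$, which is the identity.
\end{remark}

\section{Discussion}
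By Corollary~\ref{coro: dichotomy}, a monotone rule on graphs cannot give up functoriality in exchange for a worse stability constant: the induced method on $\net$ is either $1$-Lipschitz or discontinuous. This applies, for instance, to rules that add to the reciprocal arrows those pairs lying in a prescribed number of injective copies of a motif.

Our proofs vary the weights freely, so they do not apply directly to methods defined only on networks that satisfy a triangle inequality. It would also be interesting to know which correspondence functors can be evaluated in polynomial time.

\end{document}
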